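# What Removable Sets Determine in Graphon Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphons with close shift operators have close removable constants, which is why sampling sets can be transferred between graphs. We ask how much of a graphon these constants record. We first prove a converse: if the removable constants of two graphons differ by at most $d$ on every set, then their squared shift operators differ by $O(d\sqrt{\log(2/d)})$ in operator norm. The constants therefore determine, stably, every space of bandlimited signals. The bound is sharp, logarithm included. We then find how large a graph must be to reproduce all the removable constants of a graphon. With $N$ nodes the optimal worst-case error has order $\log\log N/\log N$, and a random graph drawn from the graphon attains it. Averaging the graphon over a grid can incur an error of order $1/\sqrt{\log N}$ under every relabeling. No smoothness, connectivity or spectral gap is assumed in these bounds.

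## I. Introduction

Removable sets were introduced by Pesenson [2] to certify that a bandlimited graph signal is determined by its samples, and they underlie practical methods for selecting sampling sets [3]. Parada-Mayorga and Ribeiro [1] extended them to graphons. They showed that the removable constant $\Lambda_{\mathcal S}$ of any set changes by at most $\|T_{W_1}-T_{W_2}\|$ when a graphon $W_1$ is replaced by $W_2$. On this basis they proposed selecting samples on a small graph and reusing them on a large one. Consistency results for Laplacian models appear in [4], [5], and an extension to multigraphs in [6]. All of these works start from an operator and draw conclusions about its sampling sets.

We go in the opposite direction and ask what the set function $\mathcal S\mapsto\Lambda_{\mathcal S}$ records about the graphon. It does not record everything. Two disjoint cliques of equal size and the balanced complete bipartite graphon have the same constants, although their shift operators are at distance $1$. We call the largest difference between the constants of two graphons their *sampling distance*. Our first contribution is the following.

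**(C1)** We prove that graphons at sampling distance $d$ satisfy $\|T_{W_1}^2-T_{W_2}^2\|=O(d\sqrt{\log(2/d)})$, and that this order is optimal.

In particular, two graphons have the same removable constants exactly when they have the same bandlimited signals at every bandwidth. The closest earlier work we know is by Delmas, Dronnier and Zitt [7], [8]. In their terminology, $\Lambda_{\mathcal S}^2$ is an effective reproduction number of $T_W^2$, and they study the transformations that leave this function exactly invariant. For a finite graph, exact recovery of the squared adjacency matrix is elementary, using sets of one or two nodes. Those sets have vanishing measure in the graphon limit. The content of (C1) is a sharp estimate independent of the number of nodes.

Since the constants forget part of the graphon, reproducing them may take fewer nodes than reproducing the shift operator. This leads to our second contribution.

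**(C2)** We prove that the worst-case sampling distance from a graphon to the best graph on $N$ nodes has order $\log\log N/\log N$, and that a random graph attains this order.

The comparable rate in graph limit theory is $1/\sqrt{\log N}$. It is the rate of the weak regularity lemma [9] and of the sampling lemma for the cut distance [10, Ch. 10], and it is optimal there [11]. It also governs Hilbert–Schmidt approximation of positive semidefinite kernels [12], [13]. The rate in (C2) is nearly its square. Our last contribution shows that the existing route to transferability cannot reach it.

**(C3)** We construct graphons for which the discretization method (GD1) of [1] has sampling distance at least of order $1/\sqrt{\log N}$ under every relabeling. The same lower bound holds for the operator-norm distance to any graph on $N$ nodes.

Thus, in the worst case, accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ nodes, while grid averaging needs $2^{\Omega(1/\varepsilon^2)}$.

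Section II fixes notation. Section III contains the converse theorem, and Section IV the results on small graphs. Section V discusses their scope. The proofs are in the appendices.

## II. Graphons and Removable Sets

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. We write $W_u=W(u,\cdot)$ for its columns and $D(u)=\int W_u$ for its degrees, so that $\|W_u\|^2\le D(u)\le1$. Its shift operator is $(T_Wf)(u)=\langle W_u,f\rangle$. For $\omega>0$, the space $\mathcal{PW}_\omega(W)$ is spanned by the eigenfunctions whose eigenvalues have modulus at least $\omega$.

The symbol $\|\cdot\|$ denotes the $L_2$ norm of a signal or the operator norm of an operator. We put $|T|=(T^2)^{1/2}$, write $M_f$ for multiplication by $f$, and use $f\otimes g$ for the kernel $f(u)g(v)$ and its operator. The letters $c,C$ denote positive absolute constants. Graphs have weights in $[0,1]$, and $W_G$ is the step graphon induced by $G$.

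**Definition 1.** The *removable constant* [1] of an open set $\mathcal S\subset[0,1]$ is
$$\Lambda_{\mathcal S}(W)=\sup\{\|T_Wf\|:\ f\in L_2(\mathcal S),\ \|f\|\le1\}.$$
The *sampling distance* between two graphons is the pseudometric
$$d(W_1,W_2)=\sup_{\mathcal S}|\Lambda_{\mathcal S}(W_1)-\Lambda_{\mathcal S}(W_2)|.$$

The complement of $\mathcal S$ is a uniqueness set for $\mathcal{PW}_\omega(W)$ whenever $\omega>\Lambda_{\mathcal S}(W)$ [1, Thm. 3]. In a graph with $n$ nodes, the constant of a node set is $n$ times that of the induced subset of $[0,1]$ [1, Thm. 5].

It is convenient to allow fractional sets. A *density* is a measurable function $x:[0,1]\to[0,1]$. We set
$$\Lambda_W(x)=\|T_WM_{\sqrt x}\|=\sup_{\|\theta\|=1}\|\sqrt x\,T_W\theta\|.$$
Then $\Lambda_W(x)^2=\|B_x\|$, where
$$B_x=T_WM_xT_W=\int x(u)\,W_u\otimes W_u\,du. \tag{1}$$

Every density is a weak* limit of indicators of open sets with the same integral: take a subinterval of the right length in each cell of a fine grid. Along such a sequence the kernels in (1) converge pointwise and boundedly, hence in Hilbert–Schmidt norm. Therefore
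$$d(W_1,W_2)=\sup_x|\Lambda_{W_1}(x)-\Lambda_{W_2}(x)|. \tag{2}$$

We record three elementary facts. Bounding $\|B_{x-x'}\|$ by its trace gives
$$0\le\Lambda_W(x)-\Lambda_W(x')\le\Big(\int(x-x')D\Big)^{1/2}\quad\text{if }x'\le x. \tag{3}$$
Testing with $\theta=1$ gives
$$\|\sqrt x\,D\|\le\Lambda_W(x). \tag{4}$$
Finally, suppose $\Lambda=\Lambda_W(x)>0$. Let $\theta$ be a unit top eigenvector of $B_x$, and put $g=T_W\theta$ and $\mu=xg/\Lambda$. Then
$$\|\sqrt x\,g\|=\Lambda,\qquad\|\mu\|\le1,\qquad T_W\mu=\Lambda\theta. \tag{5}$$

**Remark 1.** For two graphs on the same $n$ nodes, restricting the supremum in (2) to node sets lowers it by at most $2/\sqrt n$. To see this, average $x$ over each node and round the averages independently, without bias, to an indicator $y$. For either induced graphon, (4) gives
$$\mathbb E\|B_y-B_x\|_{HS}^2\le n^{-1}\int xD^2\le\Lambda_W(x)^2/n.$$
Hence $\mathbb E|\Lambda_W(y)-\Lambda_W(x)|\le n^{-1/2}$.

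## III. From Removable Constants Back to the Graphon

Write $T_i=T_{W_i}$. Theorem 4 of [1] gives $d(W_1,W_2)\le\|T_1-T_2\|$. Since $T_if$ and $|T_i|f$ have equal norms, the same argument gives $d(W_1,W_2)\le\big\||T_1|-|T_2|\big\|$. Our first result reverses this inequality.

**Theorem 1.** *Let $W_1,W_2$ be graphons, $d=d(W_1,W_2)$ and $\lambda=\max_i\|T_i\|$. Then*
$$\big\||T_1|-|T_2|\big\|^2\le\|T_1^2-T_2^2\|\le450\,\lambda d\sqrt{\log_2(2\lambda/d)}, \tag{6}$$
*where the right side is $0$ if $d=0$.*

*Proof.* See Appendix A.

The proof splits a nonnegative signal into nonnegative pieces, one for each dyadic scale between $d$ and $\lambda$. The energy of each piece, and of each pair of pieces, can be estimated from removable constants. Nonnegativity of the graphons is essential: for signed kernels, replacing $W(u,v)$ by $s(u)W(u,v)s(v)$ with $s=\pm1$ preserves every constant and usually changes $T_W^2$.

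The condition $\omega>\Lambda_{\mathcal S}$ is only sufficient for uniqueness. Taken together, however, the constants determine all uniqueness sets, including those that this condition misses.

**Theorem 2.** *Let $W_1,W_2$ be graphons.*

*(a) We have $d(W_1,W_2)=0$ if and only if $\mathcal{PW}_\omega(W_1)=\mathcal{PW}_\omega(W_2)$ for all $\omega>0$.*

*(b) Suppose both graphons are positive almost everywhere. If their constants agree on all open sets of one fixed measure $m\in(0,1)$, then $d(W_1,W_2)=0$.*

*(c) Let $0<\omega<\omega'$ and $0<a\le1$, and let $\eta$ be the right side of (6) divided by $\omega'^2-\omega^2$. If $\|1_{\mathcal S}f\|\ge a\|f\|$ on $\mathcal{PW}_\omega(W_1)$, then $\|1_{\mathcal S}f\|\ge(a-2\eta)\|f\|$ on $\mathcal{PW}_{\omega'}(W_2)$.*

*Proof.* See Appendix B.

For positive semidefinite graphons, Theorem 1 is a full converse of [1, Thm. 4]:
$$d\le\|T_1-T_2\|\le C\,d^{1/2}\log^{1/4}(2/d).$$
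Both exponents on the right are optimal.

**Theorem 3.** *There are pairs of positive semidefinite step graphons of rank two, with $d=d(W_1,W_2)>0$ arbitrarily small, such that*
$$\|T_1-T_2\|^2=\|T_1^2-T_2^2\|\ge c\,d\sqrt{\log(1/d)}.$$

*Proof.* See Appendix C.

## IV. Reproducing Removable Constants on Small Graphs

To transfer sets from a small graph, one must say which part of $[0,1]$ each node represents.

**Definition 2.** Let $G$ have $N$ nodes and adjacency matrix $\mathbf A$. For a partition $\mathcal P=(P_1,\dots,P_N)$ of $[0,1]$ into sets of measure $1/N$, let $W_{G,\mathcal P}$ equal $\mathbf A_{ij}$ on $P_i\times P_j$. We define
$$\delta(W,G)=\inf_{\mathcal P}d(W,W_{G,\mathcal P}),\qquad e_N=\sup_W\ \inf_{|V(G)|=N}\delta(W,G).$$

If $\delta(W,G)<\varepsilon$, one partition transfers every node set of $G$ to $W$ while changing its normalized constant by less than $\varepsilon$. We determine $e_N$ through the following quantity.

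**Definition 3.** The *oscillation* $\operatorname{osc}_W(\mathcal Q)$ of a finite measurable partition $\mathcal Q$ is the supremum of $|\Lambda_W(x)-\Lambda_W(x')|$ over densities with $\int_Qx=\int_Qx'$ for all $Q\in\mathcal Q$.

A small oscillation means that the number of samples in each class essentially fixes the removable constant.

### A. The Optimal Number of Nodes

**Theorem 4.** *For every graphon $W$ and $0<\varepsilon\le1/2$, there is a partition $\mathcal Q$ into at most $(1/\varepsilon)^{C/\varepsilon}$ classes with $\operatorname{osc}_W(\mathcal Q)\le8\varepsilon$. If $W$ is induced by a graph, the classes can be taken to be sets of nodes.*

*Proof.* See Appendix D.

As in [14], the partition clusters the columns of $T_W^2$. We normalize these columns by the degrees and then apply entropy-constrained quantization [15], in the spirit of the entropy-efficient decompositions of [16].

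Let $\mathbb G(N,W)$ be the random simple graph obtained by drawing independent uniform points $u_1,\dots,u_N$ and joining $i\ne j$ independently with probability $W(u_i,u_j)$.

**Theorem 5.** *For all sufficiently large $N$ and every graphon $W$, with probability at least $1-CN^{-1/16}$,*
$$\delta\big(W,\mathbb G(N,W)\big)\le C\,\frac{\log\log N}{\log N}.$$

*Proof.* See Appendix E.

No other construction improves this rate, even with weighted edges and classes of unequal measure.

**Theorem 6.** *For all sufficiently large $N$ there is a graphon $W$ such that every partition $\mathcal Q$ with at most $N$ classes, and every graphon $U$ that is constant on the products of these classes, satisfy*
$$2\,d(W,U)\ge\operatorname{osc}_W(\mathcal Q)\ge c\,\frac{\log\log N}{\log N}.$$

*Proof.* See Appendix F.

Theorems 5 and 6 together give
$$e_N=\Theta\!\left(\frac{\log\log N}{\log N}\right).$$

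**Remark 2.** Theorem 6 remains true if only sets of a fixed measure $m\in(0,1)$ are tested, with $c$ depending on $m$. Rescale the example to an interval of length $\min(m,1-m)$ and make all other points isolated. The two densities in the proof can then be completed to integral $m$ by the same constant on the isolated part.

### B. The Cost of Grid Averaging

Let $W_{\mathcal Q}$ be obtained by averaging $W$ over the products of classes of $\mathcal Q$. For equal intervals this is the method (GD1) of [1]. Arbitrary partitions include all of its relabelings.

**Theorem 7.** *For every $N\ge2$ there is a graphon $W$ such that every partition $\mathcal Q$ with at most $N$ classes satisfies*
$$d(W,W_{\mathcal Q})\ge c/\sqrt{\log N}.$$
*Moreover, $\|T_W-T_U\|\ge c/\sqrt{\log N}$ for every step graphon $U$ with at most $N$ classes.*

*Proof.* See Appendix G.

The reason is that averaging shortens the columns of a graphon, and so lowers the constants of small sets. Random sampling approximately preserves the inner products between columns.

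## V. Conclusions and Discussion

The removable constants of a graphon carry exactly the same information as its spaces of bandlimited signals, and Theorems 1 and 3 give the sharp stability of this correspondence. Closeness of the squared shift operators is therefore necessary as well as sufficient for all constants to transfer. Reproducing the constants within $\varepsilon$ takes $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ nodes in the worst case, and random graphs achieve this where grid averages do not.

Smooth graphons need far fewer nodes than these worst-case bounds. Also, the partition in Theorem 5 is built from $W$ and the points $u_i$. We do not give an efficient way to find it from the small graph alone.

## Appendix A. Proof of Theorem 1

The first inequality in (6) follows from operator monotonicity of the square root. Indeed, $T_1^2\preceq T_2^2+tI\preceq(|T_2|+\sqrt t\,I)^2$ for $t=\|T_1^2-T_2^2\|$, and the indices can be exchanged.

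Averages of $W_1,W_2$ on a common fine grid converge in operator norm, and both sides of the second inequality pass to the limit. By (2), it suffices to treat symmetric, entrywise nonnegative $n\times n$ matrices $T_1,T_2$ of norm at most $\lambda$ such that
$$|\Lambda_1(x)-\Lambda_2(x)|\le d\quad\text{for all }x\in[0,1]^n.$$
Here $0<d\le\lambda$ and $\Lambda_i(x)=\|T_i\operatorname{diag}(\sqrt x)\|$.

Put $K_i=T_i^2$ and $E=K_1-K_2$, and define the seminorm
$$[h]=\big(\|T_1h\|^2+\|T_2h\|^2\big)^{1/2}.$$
Then $|\langle h,Eh'\rangle|\le[h][h']$ and $[h]\le\sqrt2\lambda\|h\|$. Inequalities between vectors are entrywise. For $\sigma>0$, consider the closed convex cone
$$\mathcal C_\sigma=\{g\ge0:\ K_1g\ge\sigma^2g,\ K_2g\ge\sigma^2g\},$$
which grows as $\sigma$ decreases.

We use the Schur test in the following form. If $K$ is symmetric and nonnegative, $g\ge0$, and $h$ vanishes wherever $g$ does, then
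$$\langle h,Kh\rangle\le\sum_{j:\,g_j>0}h_j^2\,\frac{(Kg)_j}{g_j}. \tag{7}$$
This follows from $2h_jh_l\le h_j^2g_l/g_j+h_l^2g_j/g_l$.

*Step 1. For $g,h\in\mathcal C_\sigma$,*
$$|\langle g,Eh\rangle|\le\frac{3d}{\sigma}[g][h]. \tag{8}$$

Let $g\ne0$. Set $x_j=\sigma^2g_j/(K_2g)_j$ on the support of $g$ and $x_j=0$ elsewhere. This is a standard diagonal scaling from Perron–Frobenius theory; compare [17]. The cone condition gives $x\le1$, and (7) gives $\Lambda_2(x)\le\sigma$. Hence $\Lambda_1(x)\le\sigma+d$, and
$$\|T_1g\|\le(\sigma+d)\Big(\sum_{g_j>0}g_j^2/x_j\Big)^{1/2}=\Big(1+\frac d\sigma\Big)\|T_2g\|.$$
The same holds with the indices exchanged. Thus $|\langle g,Eg\rangle|\le(d/\sigma)[g]^2$.

Nonzero elements of the cone have positive seminorm, so we may normalize $[g]=[h]=1$. Applying the last bound to $g+h$, $g$ and $h$ gives $2|\langle g,Eh\rangle|\le(4+1+1)d/\sigma$.

*Step 2. Let $\sigma\ge d$, and suppose that an index set $R$ supports no nonzero element of $\mathcal C_\sigma$. Then*
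$$[h]\le4\sigma\|h\|\quad\text{for all }h\text{ supported in }R. \tag{9}$$

Assume $R\ne\emptyset$. For every probability vector $g$ on $R$, some coordinate in $R$ of $(K_1-\sigma^2I)g$ or $(K_2-\sigma^2I)g$ is negative. By the minimax theorem, there are $p_1,p_2\ge0$ supported in $R$ with
$$K_1p_1+K_2p_2<\sigma^2(p_1+p_2)\quad\text{on }R.$$
Let $R_1$ be the part of $R$ where $p_1\ge p_2$, and let $R_2=R\setminus R_1$. On $R_i$ we have $p_i>0$ and $K_ip_i\le2\sigma^2p_i$. By (7), $\Lambda_i(1_{R_i})\le\sqrt2\sigma$. Therefore $\Lambda_{3-i}(1_{R_i})\le(\sqrt2+1)\sigma$. Since $\Lambda_i^2$ is subadditive,
$$\Lambda_i(1_R)^2\le\big(2+(\sqrt2+1)^2\big)\sigma^2\le8\sigma^2,\qquad i=1,2.$$
This proves (9).

*Step 3. Decomposition by scales.*

Let $\sigma_k=2^{-k}\lambda$ and $L=\lfloor\log_2(\lambda/d)\rfloor$, so that $d\le\sigma_L<2d$. Take a unit vector $f\ge0$ and set $r_0=f$. For $k=1,\dots,L$, choose $g_k$ with largest coordinate sum in the compact set $\{g\in\mathcal C_{\sigma_k}:g\le r_{k-1}\}$, and put $r_k=r_{k-1}-g_k$.

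The support of $r_k$ carries no nonzero element of $\mathcal C_{\sigma_k}$, since a small multiple of one could be added to $g_k$. So (9) holds on that support with $\sigma=\sigma_k$. It holds trivially for $k=0$. As $0\le g_k\le r_{k-1}$, we obtain
$$f=\sum_{k=1}^Lg_k+r_L,\qquad[g_k]\le8\sigma_k\|g_k\|,\qquad[r_L]\le8d.$$
All terms are nonnegative, so $\sum_k\|g_k\|^2\le1$ and $\|f-r_L\|\le1$.

*Step 4. Summation.*

Decompose a second unit vector $f'\ge0$ in the same way. Applying (8) with $\sigma=\min(\sigma_j,\sigma_k)$ gives
$$|\langle g_j,Eg_k'\rangle|\le192\,d\,(\sigma_j+\sigma_k)\|g_j\|\|g_k'\|.$$
By Cauchy–Schwarz, $\sum_j\sigma_j\|g_j\|\le\lambda/\sqrt3$ and $\sum_j\|g_j\|\le\sqrt L$, and likewise for $f'$. These terms therefore total at most $222\lambda d\sqrt L$. The remaining terms, $\langle r_L,Ef'\rangle$ and $\langle f-r_L,Er_L'\rangle$, contribute at most $16\sqrt2\lambda d$. Thus
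$$|\langle f,Ef'\rangle|\le(222\sqrt L+23)\lambda d\le225\,\lambda d\sqrt{L+1}.$$
Splitting arbitrary unit vectors into positive and negative parts costs a factor of at most $2$. Since $L+1\le\log_2(2\lambda/d)$, this proves (6). ∎

## Appendix B. Proof of Theorem 2

(a) By Theorem 1 and the inequality preceding it, $d=0$ if and only if $|T_1|=|T_2|$. The spaces $\mathcal{PW}_\omega(W_i)$ are the spectral subspaces of $|T_i|$ for the intervals $[\omega,\infty)$, and they determine $|T_i|$.

(b) By the approximation used for (2), the constants agree on all densities of integral $m$. Since $\Lambda_W(tx)^2=t\Lambda_W(x)^2$, they agree on all densities of integral at least $m$.

Given $x$, let $x_t=1-t+tx$. For $0<t<1$, the operator $M_{\sqrt{x_t}}T_i^2M_{\sqrt{x_t}}$ has an almost everywhere positive kernel, so its top eigenvalue is simple by Jentzsch's theorem. The operator $T_iM_{x_t}T_i$ has the same nonzero spectrum and is affine in $t$. Hence $\Lambda_{W_i}(x_t)^2$ is real analytic on $(0,1)$ [18, Ch. VII] and continuous on $[0,1]$. The two functions agree for $t\le1-m$, and therefore at $t=1$.

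(c) We use the Davis–Kahan argument [19]. Let $\Pi_1,\Pi_2$ project onto $\mathcal{PW}_\omega(W_1)$ and $\mathcal{PW}_{\omega'}(W_2)$, and put $X=(I-\Pi_1)\Pi_2$. Then
$$XT_2^2-T_1^2X=(I-\Pi_1)(T_2^2-T_1^2)\Pi_2.$$
Also $\|XT_2^2\|\ge\omega'^2\|X\|$ and $\|T_1^2X\|\le\omega^2\|X\|$, so $\|X\|\le\eta$. For a unit signal $f\in\mathcal{PW}_{\omega'}(W_2)$ it follows that $\|1_{\mathcal S}f\|\ge a\|\Pi_1f\|-\eta\ge a-2\eta$. ∎

## Appendix C. Proof of Theorem 3

Let $I_0=[0,1/2]$, and divide its complement into intervals $I_1,\dots,I_L$ of length $1/(2L)$. Put $w=2^{-k}$ on $I_k$. Let $\phi_1$ equal $1$ on the left half of each $I_k$ and $-1$ on the right half. Let $\phi_2$ equal $\phi_1$ on $I_0$ and $-\phi_1$ elsewhere. The functions $w,\phi_1,\phi_2$ are orthogonal, and $1/2\le\|w\|^2\le1$.

With $\tau=4^{-L}$, define
$$W_i=\tfrac12\big(w\otimes w+\tau\,\phi_i\otimes\phi_i\big).$$
Since $w\otimes w\ge\tau$, we have $0\le W_i\le w\otimes w\le1$. Moreover $\|T_1-T_2\|=\tau/2$, and
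$$E=T_1^2-T_2^2=\tfrac{\tau^2}4(\phi_1\otimes\phi_1-\phi_2\otimes\phi_2)$$
has norm $\tau^2/4$. Its kernel has modulus $\tau^2/2$ on $I_0\times I_0^c$ and on the transposed set, and vanishes elsewhere.

Fix a nonzero density $x$. By symmetry, assume $\Lambda=\Lambda_{W_1}(x)\ge\Lambda_{W_2}(x)$. Put $s^2=\int xw^2$. Testing with $\theta=w/\|w\|$ gives $s^2\le8\Lambda^2$.

Take $g,\mu$ as in (5) for $W_1$. Then $|g|\le w$, $\|T_1\mu\|=\Lambda$ and $\|T_2\mu\|\le\Lambda_{W_2}(x)$. Hence
$$\Lambda^2-\Lambda_{W_2}(x)^2\le\langle\mu,E\mu\rangle\le\frac{\tau^2}{\Lambda^2}\int_{I_0}x\int_{I_0^c}xw.$$
The first integral is at most $s^2$. Splitting the second according to whether $w>t$ bounds it by $s^2/t+t/L$, which equals $2s/\sqrt L$ at $t=s\sqrt L$. The right side is therefore at most $46\tau^2\Lambda/\sqrt L$. Dividing by $\Lambda$ gives
$$d\le46\tau^2/\sqrt L.$$

Theorem 1 gives $d>0$. The function $t\sqrt{\log(1/t)}$ is increasing near $0$, and $\tau=4^{-L}$. So $d\sqrt{\log(1/d)}\le C\tau^2$ for large $L$. ∎

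## Appendix D. Proof of Theorem 4

**Lemma 1.** *Let $V$ be a random vector on a finite probability space, with range of diameter at most $\Delta$, and let $s>0$. There is a partition into at most $e^{2\Delta^2/s^2}$ cells whose conditional mean $\bar V$ satisfies*
$$\mathbb P\big(\langle V-\bar V,\mu\rangle\ge t\big)\le e^{1-t^2/s^2}\qquad\text{for all }\|\mu\|\le1,\ t>0.$$

*Proof.* Choose a partition minimizing $\mathbb E\|V-\bar V\|^2+s^2H$, where $H$ is the entropy of the cell probabilities $p_1\ge p_2\ge\cdots>0$. Comparison with the trivial partition gives $\log(1/p_1)\le H\le\Delta^2/s^2$.

Merging cell $i$ into cell $1$ raises the first term by at most $p_i\Delta^2$ and lowers $H$ by at least $p_i\log(p_1/p_i)$. Minimality gives $p_i\ge p_1e^{-\Delta^2/s^2}\ge e^{-2\Delta^2/s^2}$, which bounds the number of cells.

Now let the event in the statement have probability $a>0$. Splitting every cell along it lowers the first term by at least $at^2$, by Pythagoras' theorem. It raises $H$ by at most the binary entropy of $a$, which is at most $a\log(e/a)$. Minimality gives $t^2\le s^2\log(e/a)$. ∎

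Replacing $W$ by a grid average within $\varepsilon$ in operator norm changes every oscillation by at most $2\varepsilon$. It therefore suffices to obtain oscillation $6\varepsilon$ for a step graphon. All classes below are unions of steps. Put $\ell=1+4\log(1/\varepsilon)$.

*Construction.* One class is $Q_0=\{D<\varepsilon^2\}$. For $u\notin Q_0$, define
$$V_u=\int\frac{W(u,v)}{D(u)}\,W_v\,dv,\qquad\text{so that}\qquad(T_W^2\mu)(u)=D(u)\langle V_u,\mu\rangle.$$
The weight $W(u,\cdot)/D(u)$ has integral $1$ and is at most $\varepsilon^{-2}$. Let $Z$ be a standard Gaussian vector in the space of step functions. For $t>0$, Jensen's inequality gives
$$\mathbb E\exp\Big(t\max_{u\notin Q_0}\langle V_u,Z\rangle\Big)\le\varepsilon^{-2}\int\mathbb E\,e^{t\langle W_v,Z\rangle}dv\le\varepsilon^{-2}e^{t^2/2}.$$
Optimizing in $t$ yields $\mathbb E\max_u\langle V_u,Z\rangle\le\sqrt\ell$.

Sudakov's inequality [20, Thm. 3.18] states that a set $\mathcal X$ is covered by $\exp\big(Cr^{-2}(\mathbb E\sup_{V\in\mathcal X}\langle V,Z\rangle)^2\big)$ balls of radius $r$. So $Q_0^c$ splits into $e^{C\ell/\varepsilon}$ pieces, on each of which $V$ has diameter at most $\sqrt\varepsilon$. Split each piece into at most $C\ell/\varepsilon$ parts on which $D$ varies by a factor of at most $1+\varepsilon$. In each part apply Lemma 1 with $\Delta^2=\varepsilon$ and $s^2=\varepsilon^2/\ell$. The resulting partition $\mathcal Q$ has at most $e^{C\ell/\varepsilon}$ classes, as required.

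For $\|\mu\|\le1$, let $\xi(u)=\langle V_u-\bar V_u,\mu\rangle$. Then $|\xi|\le\sqrt\varepsilon$, and $\{|\xi|\ge\varepsilon\}$ has measure at most $2e^{1-\ell}=2\varepsilon^4$. By (4), every density $y$ vanishing on $Q_0$ satisfies
$$\|\sqrt y\,D\xi\|\le\varepsilon\|\sqrt y\,D\|+\sqrt{2\varepsilon^5}\le\varepsilon\Lambda_W(y)+\varepsilon^2. \tag{10}$$

*Oscillation.* Let $x,x'$ have equal integrals on every class. By (3), setting both to zero on $Q_0$ lowers each constant by an amount in $[0,\varepsilon]$. It remains to bound the difference by $5\varepsilon$ when both vanish on $Q_0$. We may assume that $\Lambda=\Lambda_W(x)\ge\max(\Lambda_W(x'),\varepsilon)$.

Take $g,\mu$ as in (5). Off $Q_0$ we have $g(u)=D(u)\langle V_u,\mu\rangle/\Lambda$. Define $\bar g(u)=D(u)\langle\bar V_u,\mu\rangle/\Lambda$. By (10),
$$\|\sqrt y\,(g-\bar g)\|\le2\varepsilon\qquad\text{for }y=x,x'.$$
On each class, $|\bar g|$ varies by a factor of at most $1+\varepsilon$. So $\|\sqrt x\,\bar g\|\le(1+\varepsilon)\|\sqrt{x'}\,\bar g\|$. Since $\Lambda\le1$,
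$$\Lambda_W(x')\ge\|\sqrt{x'}\,g\|\ge\frac{\Lambda-2\varepsilon}{1+\varepsilon}-2\varepsilon\ge\Lambda-5\varepsilon.\qquad∎$$

## Appendix E. Proof of Theorem 5

By Theorem 4, there is a partition $\mathcal Q=(Q_1,\dots,Q_q)$ with $q\le\sqrt N$ and oscillation $\varepsilon_N\le C\log\log N/\log N$. For arbitrary densities,
$$|\Lambda_W(x)-\Lambda_W(x')|\le\varepsilon_N+\Big(\sum_l\Big|\int_{Q_l}(x-x')\Big|\Big)^{1/2}. \tag{11}$$
To see this, in each class scale down the density with the larger integral until the integrals agree, and use (3).

We control three random errors. First, for $u\in Q_l$ let
$$\Phi(u)=(W_u\otimes W_u,\ \mathbf e_l)\in L_2([0,1]^2)\oplus\mathbb R^q,$$
where $\mathbf e_l$ is a standard basis vector. Then $\|\Phi\|\le\sqrt2$. The set $\{\int x\Phi:\ x\text{ a density}\}$ is convex and weakly compact, with support function $\zeta\mapsto\int\langle\Phi,\zeta\rangle_+$. So for every $y\in[0,1]^N$ there is a density $x'$ with
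$$\Big\|\frac1N\sum_iy_i\Phi(u_i)-\int x'\Phi\Big\|\le\eta_1, \tag{12}$$
where
$$\eta_1=\sup_{\|\zeta\|\le1}\Big(\frac1N\sum_i\langle\Phi(u_i),\zeta\rangle_+-\int\langle\Phi,\zeta\rangle_+\Big).$$
Symmetrize with independent random signs $s_i$, and use the contraction principle [20, Ch. 4] to remove the $1$-Lipschitz map $t\mapsto t_+$. This gives
$$\mathbb E\eta_1\le\frac4N\,\mathbb E\Big\|\sum_is_i\Phi(u_i)\Big\|\le4\sqrt{2/N}.$$

Second, let $\mathbf A$ be the adjacency matrix of $G=\mathbb G(N,W)$. Put $\Gamma_{ij}=\langle W_{u_i},W_{u_j}\rangle$ and $\eta_2=\|\mathbf A^2/N^2-\Gamma/N\|_{HS}$. For $i\ne j$, conditionally on $u_i,u_j$, the entry $(\mathbf A^2)_{ij}$ is binomial with parameters $N-2$ and $\Gamma_{ij}$. The diagonal contributes at most $1/N$ to $\eta_2^2$. Hence $\mathbb E\eta_2^2\le C/N$.

Third, let $n_l$ count the points $u_i$ in $Q_l$, and put $\eta_3=\sum_l\big|n_l/N-|Q_l|\big|$. By Cauchy–Schwarz, $\mathbb E\eta_3\le\sqrt{q/N}$.

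Choose a partition $(Q_l')$ with $|Q_l'|=n_l/N$ such that each $Q_l'$ contains $Q_l$ or is contained in it. Cut $Q_l'$ into sets $P_i$ of measure $1/N$, one for each $u_i\in Q_l$. Let $U=W_{G,\mathcal P}$.

Given a density $x$, put $y_i=N\int_{P_i}x$ and $Y=\operatorname{diag}(\sqrt y)$, and take $x'$ from (12). Then $\Lambda_U(x)^2=\|Y\mathbf A^2Y\|/N^2$ is within $\eta_2$ of
$$\frac1N\|Y\Gamma Y\|=\Big\|\frac1N\sum_iy_i\,W_{u_i}\otimes W_{u_i}\Big\|.$$
By (12), this number is within $\eta_1$ of $\Lambda_W(x')^2$. The second component of (12) gives $\sum_l|\int_{Q_l}(x-x')|\le\sqrt q\,\eta_1+\eta_3$. With (11), we obtain
$$d(W,U)\le\varepsilon_N+\sqrt{\eta_1+\eta_2}+\sqrt{\sqrt q\,\eta_1+\eta_3}.$$
The sum of the last two terms has expectation at most $C(q/N)^{1/4}\le CN^{-1/8}$. By Markov's inequality, it exceeds $N^{-1/16}$ with probability at most $CN^{-1/16}$. ∎

## Appendix F. Proof of Theorem 6

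By (1), $\Lambda_U(x)$ depends only on the integrals of $x$ over the classes. This proves the first inequality. For the second we use a hypercube construction, as in the lower bounds for weak regularity [11], and a standard entropy estimate.

**Lemma 2.** *Let $b$ be uniform on $\{\pm1\}^k$, and let $\bar b$ be its conditional mean given a partition of the probability space into at most $N$ events. Then $\mathbb E\|\bar b\|^2\le2\log N$.*

*Proof.* If an event has probability $\pi$ and conditional mean $v$, Jensen's inequality gives $\pi e^{\|v\|^2}\le\mathbb Ee^{\langle v,b\rangle}\le e^{\|v\|^2/2}$. So $\|v\|^2\le2\log(1/\pi)$. Now average over the events. ∎

*The graphon.* Set
$$k=\lceil4\log N\rceil,\quad p=k^{-1/4},\quad\gamma=\sqrt{\frac{\log k}{128k}},\quad j=\Big\lfloor\frac{\log_2k}4\Big\rfloor,\quad\beta=2^{-j},\quad a=\frac j{8k}.$$
Divide $[0,1]$ into parts $\mathcal A,\mathcal B,\mathcal Z$ of measure $1/3$. Split $\mathcal A$ into $2k$ equal intervals indexed by $(i,s)\in\{1,\dots,k\}\times\{\pm1\}$. Split $\mathcal B$ and $\mathcal Z$ into equal intervals indexed by $b\in\{\pm1\}^k$ and $z\in\{\pm1\}^k$, respectively. Define
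$$\widetilde W((i,s),z)=\frac{1+sz_i}2,\qquad\widetilde W(b,z)=p\prod_{i=1}^k(1+\gamma b_iz_i).$$
Extend this symmetrically, and by zero elsewhere. Let $W=\min(\widetilde W,1)$. Since $(t-1)_+^2\le t^{16}$ for $t\ge0$,
$$\|W-\widetilde W\|_{L_2}^2\le p^{16}\,\mathbb E\,e^{16\gamma\sum_iz_i}\le p^{16}e^{128\gamma^2k}=k^{-3}.$$
So it suffices to prove $\operatorname{osc}_{\widetilde W}(\mathcal Q)\ge c\log k/k$, with the constants of $\widetilde W$ defined by the same formulas.

*Two densities.* Regard $\mathcal B$ as a probability space partitioned by $\mathcal Q$. Lemma 2 gives $\mathbb E\|\bar b\|^2\le k/2$. Hence some set $J$ of $j$ coordinates has $\sum_{i\in J}\mathbb E\bar b_i^2\le j/2$.

For $\sigma\in\{\pm1\}^J$, let $y_\sigma$ be the indicator of $\{b_i=\sigma_i\text{ for all }i\in J\}$. Put
$$y_\sigma'=\mathbb E[y_\sigma\mid\mathcal Q],\qquad\psi_\sigma(b)=\frac1j\sum_{i\in J}\sigma_ib_i.$$
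Both $y_\sigma$ and $y'_\sigma$ have mean $\beta$. Also
$$\sum_\sigma\mathbb E[y'_\sigma\psi_\sigma(b)]=\sum_\sigma\mathbb E[y_\sigma\psi_\sigma(\bar b)]=\frac1j\sum_{i\in J}\mathbb E[b_i\bar b_i]\le\frac12.$$
We can therefore fix $\sigma$, and drop it as a subscript, so that
$$\mathbb E[y\psi]=\beta,\qquad\mathbb E[y'\psi]\le\beta/2. \tag{13}$$

Let $\kappa=a/(p^2\beta)$. Since $p^2\beta\ge k^{-3/4}$, we have $\kappa\le1$ for large $k$. Let $x$ equal $1$ on the intervals $(i,\sigma_i)$ with $i\in J$, equal $\kappa y$ on $\mathcal B$, and vanish elsewhere. Define $x'$ in the same way from $y'$. These densities have equal integrals on every class of $\mathcal Q$.

*Their constants.* Work in $L_2(\{\pm1\}^k)$ with the uniform probability measure. Let $F$ be the operator with kernel $\prod_i(1+\gamma b_iz_i)$. It multiplies a Walsh function of degree $r$ by $\gamma^r$. Thus $F=1\otimes1+F'$, where $\|F'\|=\gamma$, $F'1=0$ and $F'\psi=\gamma\psi$.

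By (1), $9\Lambda_{\widetilde W}(x)^2/a$ is the top eigenvalue of
$$\frac1j\sum_{i\in J}(1+\sigma_iz_i)\otimes(1+\sigma_iz_i)+FM_\rho F, \tag{14}$$
with $\rho=y/\beta$. For $x'$ the same holds with $\rho=\mathbb E[y'\mid b]/\beta$. In both cases $0\le\rho\le1/\beta$ and $\mathbb E\rho=1$, so $\|\rho\|\le\beta^{-1/2}$.

Write (14) as $H+\Delta$, where $H$ is its first term plus $1\otimes1$, and
$$\Delta=1\otimes F'\rho+F'\rho\otimes1+F'M_\rho F'.$$
We have $\gamma/\beta\to0$, so $\|\Delta\|\le3\gamma\beta^{-1/2}\le1/4$ for large $k$.

The operator $H$ is positive semidefinite with trace $3$, and
$$H1=2+\psi,\qquad H\psi=(1+\psi)/j.$$
So its top eigenvalue $\lambda_0$ lies in $[2,3]$, all others are at most $1$, and a unit top eigenvector has the form $\theta_0=c_0+c_1\psi$ with $c_0>0$. Comparing coefficients of $\psi$ gives $c_1=c_0/(\lambda_0-1/j)\in[c_0/3,c_0]$. Since $c_0^2+c_1^2/j=1$, it follows that $2c_0c_1\ge1/3$.

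The spectral gap of $H$ is at least $1$. Taking a Schur complement along $\theta_0$ shows that the top eigenvalue of $H+\Delta$ is within $2\|\Delta\|^2$ of $\lambda_0+\langle\theta_0,\Delta\theta_0\rangle$. It therefore equals
$$\lambda_0+2c_0c_1\gamma\,\mathbb E[\rho\psi]+O(\gamma^2/\beta).$$
By (13), the values for $x$ and $x'$ differ by at least $\gamma/6-O(\gamma^2/\beta)\ge\gamma/7$ for large $k$. Both values are at most $4$. Hence
$$\Lambda_{\widetilde W}(x)-\Lambda_{\widetilde W}(x')\ge\frac{\gamma\sqrt a}{84}\ge c\,\frac{\log k}k.\qquad∎$$

## Appendix G. Proof of Theorem 7

Let $k=\lceil50\log N\rceil$. Split one half of $[0,1]$ into open intervals $\mathcal A_1,\dots,\mathcal A_k$ of length $1/(2k)$. Split the other half, $\mathcal Z$, into equal intervals indexed by $z\in\{\pm1\}^k$. Let $W$ equal $(1+z_i)/2$ between $\mathcal A_i$ and the interval $z$, and vanish within each half. The columns indexed by $\mathcal A_i$ coincide and have norm $1/2$, so
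$$\Lambda_{\mathcal A_i}(W)=\tfrac12(2k)^{-1/2}.$$

Write $W=W'+W''$, where $W'$ equals $1/2$ between the two halves and zero within them. Every column of $W'$ has norm $8^{-1/2}$, so every column of $W'_{\mathcal Q}$ has norm at most $8^{-1/2}$.

Refining $\mathcal Q$ by $\{\mathcal A_1,\dots,\mathcal A_k,\mathcal Z\}$ can only increase $\|W''_{\mathcal Q}\|_{L_2}$. Lemma 2, applied on $\mathcal Z$, then gives
$$\|W''_{\mathcal Q}\|_{L_2}^2\le\frac{\mathbb E\|\bar z\|^2}{8k}\le\frac{\log N}{4k}\le\frac1{200}.$$
For some $i$, the strip $\mathcal A_i\times[0,1]$ carries at most a $1/k$ fraction of this integral. Bounding operator norms by Hilbert–Schmidt norms gives
$$\Lambda_{\mathcal A_i}(W_{\mathcal Q})\le\big(8^{-1/2}+\tfrac1{10}\big)(2k)^{-1/2}.$$
Thus $d(W,W_{\mathcal Q})\ge0.04\,(2k)^{-1/2}$, which proves the first claim.

Finally, let $U$ be constant on the products of classes of $\mathcal Q$, and let $P$ be conditional expectation given $\mathcal Q$. Then $T_{W_{\mathcal Q}}-T_U=P(T_W-T_U)P$. Hence
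$$d(W,W_{\mathcal Q})\le\|T_W-T_{W_{\mathcal Q}}\|\le2\|T_W-T_U\|.\qquad∎$$
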